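# Recovering Confounded Linear Dynamics from Steady States using at most Three Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many dynamical systems can be observed only at equilibrium, and hidden inputs often drive several of their coordinates at once. We ask how many single-variable interventions determine a linear diffusion in this situation. The best existing guarantee for this type of experiment excludes confounding, uses one intervention per strongly connected component, and assumes spectral conditions not known to be generic. We find the exact number, for generic parameters, on every graph with $n\ge3$ vertices whose unique source component has at least two vertices. With an unknown and unrestricted noise covariance, two randomized interventions are necessary and sufficient. If the interventions hold their targets constant, the number is two for odd $n$ and three for even $n$. Without confounding it is one, and no spectral condition is needed. The method subtracts interventional from observational moments, which cancels the confounders and leaves a pencil of skew-symmetric matrices. We also prove a lower bound on the samples needed when few interventions are used.

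## 1 Introduction

Many experiments destroy what they measure. A sequenced cell, for example, gives one reading of its gene expression and no trajectory. Such data are often modeled as draws from the stationary law of a diffusion, whose drift encodes the causal effects [2, 3]. Feedback fits naturally in this model, but one stationary law cannot determine an unrestricted drift, so experiments are needed.

Lorch et al. [3] pointed out that it is unknown to what extent interventional laws identify a stationary diffusion. Zweig et al. [4] asked how many interventions are required. We answer this question for linear diffusions and perfect single-variable interventions, on a class of graphs that includes all strongly connected ones.

**Stationary diffusions with interventions.** For shift interventions, the required number grows linearly with the rank of the interaction matrix [4]. For interventions that delete the edges into one variable, Salehkaleybar [5] showed that one intervention per strongly connected component suffices when there is a unique source component. That theorem assumes independent noise coordinates and two spectral and rank conditions, whose genericity is left open there.

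**Stationary diffusions with hidden confounders.** Hidden inputs make the driving noise correlated [3]. The guarantees in [4, 5, 7, 8] all take the noise covariance to be known or diagonal. In static linear models with unrestricted confounding, the worst case requires a single-variable experiment on every variable [6]. We show that diffusions behave very differently.

**Differences of moments.** Our starting point is an idea of Liu et al. [1], who study static acyclic models with independent non-Gaussian confounders. An intervention leaves the confounders invariant and changes one structural equation. The observational and interventional response matrices therefore differ by a rank-one matrix that carries the causal effects.

**Our formulation.** We perform this subtraction in the Lyapunov equation. The unknown noise covariance cancels outside one row and column, so the difference of the two covariances solves a Lyapunov equation whose right-hand side has rank at most two. The solution of such an equation can have full rank. One experiment then yields on the order of $n^2$ constraints that are free of the confounders, whereas a rank-one difference contains only on the order of $n$ numbers.

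**Algorithmic Contributions.** These constraints are linear in the drift. Recovery takes one singular vector computation and requires neither the graph nor the number of confounders.

**Theoretical Guarantees.** Suppose $n\ge3$ and the graph has a unique source component, with at least two vertices. The least number of interventions that identifies a generic model is as follows.

| Noise covariance | Intervention | Exact number |
|---|---|---|
| unrestricted | randomized | 2 |
| unrestricted | held constant | 2 if $n$ is odd, 3 if $n$ is even |
| diagonal | incoming edges deleted, as in [5] | 1 |

The last row proves the identification claim of [5] for these graphs without its spectral assumptions, and replaces one intervention per component by one in total. To our knowledge, the first two rows are the first guarantees from a bounded number of interventions under unrestricted noise correlation.

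## 2 Problem Setup

Let $G$ be a directed graph on $V=\{1,\dots,n\}$, with cycles allowed. A *source component* is a strongly connected component that no edge enters.

The subscript $-i$ deletes index $i$, and $K_Q$ is the principal submatrix of $K$ on $Q$. We write $\operatorname{sym}M=M+M^T$ and $u\wedge v=uv^T-vu^T$. The Pfaffian is denoted by $\operatorname{Pf}$ and equals $1$ for the empty matrix. A matrix is *stable* if its eigenvalues have positive real parts. Unmarked matrix norms are spectral norms.

### 2.1 Linear Diffusions with Latent Variables

The observed process satisfies
$$dX=(b-\Lambda X)\,dt+F\,dH+\operatorname{diag}(d)^{1/2}dW .$$
Here $H$ and $W$ are independent standard Brownian motions, $d$ has positive entries, and for $u\neq v$ we have $\Lambda_{vu}=0$ unless $u\to v$ is an edge. The confounder $H$ has arbitrary dimension, so $\Omega=FF^T+\operatorname{diag}(d)$ is an arbitrary positive definite matrix.

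A *model* is a triple $(\Lambda,b,\Omega)$. For stable $\Lambda$, the stationary law is the Gaussian $\mathcal N(\mu,\Sigma)$ determined by
$$\Lambda\mu=b,\qquad \Lambda\Sigma+\Sigma\Lambda^T=\Omega. \tag{1}$$

### 2.2 Interventions

**Definition 2.1 (Perfect intervention).** An intervention on $i$ keeps the other equations and replaces the $i$-th by
$$dX_i=-\theta_i(X_i-\xi_i)\,dt+\sigma_i\sqrt{2\theta_i}\,dW',$$
where $\theta_i>0$ and $W'$ is a new independent Brownian motion. It is *randomized* if $\sigma_i>0$. It is a *clamp* if $\sigma_i=0$, in which case $X_i=\xi_i$ at equilibrium.

We observe the law in (1) and, for each $i$ in a known set $S$ of targets, the stationary law $\mathcal N(\mu^{(i)},\Sigma^{(i)})$ under an intervention on $i$ alone. The rates $\theta_i$ need not be known.

**Assumption 1.** The matrices $\Lambda$ and $\Lambda_{-i,-i}$, $i\in S$, are stable, and $\Omega\succ0$. We call such models *admissible*.

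A change of time unit does not affect stationary laws. We therefore call a model *identified* if every admissible model that produces the same laws, **on any graph and with any rates**, equals $\rho(\Lambda,b,\Omega)$ for some $\rho>0$.

A property is *generic* if it holds outside the zero set of a nonzero polynomial in the free parameters. Unless stated otherwise, these are the diagonal and edge entries of $\Lambda$, together with $b$, $\Omega$ and the rates. The values $\xi_i$ and $\sigma_i$ are arbitrary and fixed.

## 3 Moment Differences for Diffusions

Define the observable quantities
$$\delta_i=\mu-\mu^{(i)},\qquad \Delta_i=\Sigma-\Sigma^{(i)},\qquad q_i=\Sigma^{(i)}e_i .$$
The intervention changes only entry $i$ of $b$, row $i$ of $\Lambda$, and row and column $i$ of $\Omega$. Subtracting its moment equations from (1) gives
$$(\Lambda\delta_i)_{-i}=0,\qquad K_i:=(\Lambda\Delta_i)_{-i,-i}\ \text{ is skew-symmetric}. \tag{2}$$
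Column $i$ of the intervened Lyapunov equation gives
$$(\Lambda q_i)_{-i}=-\theta_i(q_i)_{-i}. \tag{3}$$
For a clamp, $q_i=0$. Neither (2) nor (3) involves $\Omega$.

## 4 Causal Dynamics Identification

By (2) and (3), the drift solves the following linear system in an unknown matrix $M$:
$$(M\delta_i)_{-i}=0,\qquad(\operatorname{sym}M\Delta_i)_{-i,-i}=0,\qquad (Mq_i)_{-i}\in\mathbb R\,(q_i)_{-i}\qquad(i\in S). \tag{4}$$
Let $\mathcal L(M)$ collect $(M\delta_i)_{-i}$, $(\operatorname{sym}M\Delta_i)_{-i,-i}$ and $(Mq_i)_{-i}\wedge(q_i)_{-i}$ over $i\in S$.

> **Algorithm 1: Recovering the drift and the noise covariance.**
>
> *Step 1.* Estimate the mean and covariance in each regime.
>
> *Step 2.* Form the empirical version $\widehat{\mathcal L}$ of $\mathcal L$.
>
> *Step 3.* Let $\widehat\Lambda$ minimize $\|\widehat{\mathcal L}(M)\|$ subject to $\|M\|_F=1$ and $\operatorname{tr}M\ge0$.
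>
> *Step 4.* Return $\widehat\Lambda$, $\widehat b=\widehat\Lambda\widehat\mu$ and $\widehat\Omega=\operatorname{sym}\widehat\Lambda\widehat\Sigma$.

## 5 Recovery Guarantees

The theorems of this section are proved in Appendices A–E.

### 5.1 Recovery with infinite samples

**Theorem 5.1 (Exact criterion).** An admissible model is identified if and only if every solution of (4) is a multiple of $\Lambda$.

Our main result verifies this criterion from reachability alone.

**Theorem 5.2 (Recovery under confounding).** Let $R=V\setminus S$ be nonempty. Suppose that two of the targets each have a directed path to every vertex of $R$. Assume also that either

- (a) $|R|$ is odd, or
- (b) those two interventions are randomized.

Then a generic model on $G$ is identified, and $\ker\mathcal L=\mathbb R\Lambda$.

In case (b), knowing one of the two rates also fixes the time unit, by (3).

The next theorem concerns the *unconfounded class*. In it, both the true model and its competitors have $\Omega=\operatorname{diag}(d)$, and the intervention preserves self-regulation: $\theta_i=\Lambda_{ii}$.

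**Theorem 5.3 (Recovery without confounding).** Let $i$ have a directed path to every other vertex. One intervention on $i$ identifies a generic model on $G$ within the unconfounded class in either of these cases:

- (a) $i$ has a parent, and the intervention only deletes the edges into $i$, keeping $b_i$ and $d_i$;
- (b) $\xi_i$ and $\sigma_i$ are generic.

Case (a) is the intervention of [5]. It has no effect on a vertex without parents. Case (b) covers such vertices, and hence all acyclic graphs with a single source.

### 5.2 Recovery with finite samples

Suppose $\ker\mathcal L=\mathbb R\Lambda$. Let $\gamma$ be the least nonzero singular value of $\mathcal L$, and put $\eta=\|\widehat{\mathcal L}-\mathcal L\|$. Minimality gives $\|\widehat{\mathcal L}(\widehat\Lambda)\|\le\eta$, so $\|\mathcal L(\widehat\Lambda)\|\le2\eta$. The sine of the angle between $\widehat\Lambda$ and $\Lambda$ is thus at most $2\eta/\gamma$. For a fixed model and $N$ samples per regime, this is $O_P(N^{-1/2})$.

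The dependence on dimension can be severe, whatever the estimator.

**Theorem 5.4 (Sample complexity lower bound).** Suppose $\|\Lambda-I\|\le\frac12$ and $I\preceq\Omega\preceq2I$. Consider $k$ clamps, and let $T\ge2$ be an integer with $k(2T+1)<n$. There is an admissible model with drift $\Lambda'$ such that $\|\Lambda'-\rho\Lambda\|\ge1/32$ for all $\rho$, and any test between the two models with both error probabilities at most $1/3$ needs at least $4^T/6$ independent samples in total.

In this class, and without structural assumptions such as sparsity, polynomially many samples therefore require at least a constant multiple of $n/\log n$ clamps.

### 5.3 Necessary Conditions on Interventions

**Theorem 5.5 (Necessary conditions).** For every admissible model with $n\ge2$:

- (a) one intervention does not identify it;
- (b) if $n$ is even, two clamps do not identify it;
- (c) if it is unconfounded, the observational law does not identify it within the unconfounded class.

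The table in Section 1 follows. Each vertex of a unique source component of size at least two has a parent and reaches all other vertices. We take one or two targets in that component. For clamps with even $n$, we add a third target anywhere, which makes $|R|=n-3$ odd. On a strongly connected graph, every choice of targets works.

## 6 Example

Take $1\to3\leftarrow2$ with nonzero edge weights, write $\lambda_v=\Lambda_{vv}$, and clamp $1$ and $2$ away from their means. Formula (5) below gives
$$(K_1)_{23}=-\frac{\lambda_2\Lambda_{31}\Omega_{12}}{(\lambda_1+\lambda_2)(\lambda_2+\lambda_3)},$$
and symmetrically for $K_2$.

For a solution $M$ of (4), put $Z=M\Lambda^{-1}$. The mean equations make $e_1$ and $e_2$ eigenvectors of $Z$. If $\Omega_{12}\ne0$, the covariance equations force $Z_{\{2,3\}}$ and $Z_{\{1,3\}}$ to be scalar, so $Z$ is scalar and the model is identified. If $\Omega_{12}=0$, every diagonal $Z$ is a solution. In this example the confounder is what makes the three time scales comparable.

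## 7 Related Work

**Diffusions without interventions:** Dettling et al. [7] characterize global identifiability when the graph and the noise covariance are known. Recke and Hansen [8] use non-Gaussian noise with diagonal cumulants. Garcez Vicente and Salehkaleybar [9] treat latent coordinates through instruments in a known graph. As in these papers, we prove a generic rank statement by exhibiting one suitable parameter value.

**Diffusions with interventions:** Methods for fitting interventional steady states appear in [3, 10]. The closest theory is [5], which also reduces identification to the kernel of a linear moment system. We determine that kernel directly, and make no claim about the particular spectral conditions used there.

**Differences across environments:** Besides [1], comparisons of covariances, precision matrices and mixing matrices across environments are used for static models in [11], [12] and [13], respectively.

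**Algebraic tools:** We use Kronecker's canonical form for skew-symmetric pencils [14]. Pfaffians of sums of rank-two forms are familiar from Lovász's treatment of matroid parity [15]. Theorem 5.4 exploits the known fact that Lyapunov equations with low-rank right-hand sides often have nearly low-rank solutions [16].

## 8 Conclusion and Discussion

Invariance of the confounders lets at most three single-variable experiments determine a generic linear diffusion of any dimension, on the graphs considered here. The counts are exact.

Three limitations remain. Our confounders enter as white noise, so hidden variables with slow dynamics of their own are not covered. Theorem 5.2 is generic in $\Omega$, and Section 6 shows that special noise patterns can be exceptional. Finally, we have not determined the exact number of interventions for every graph, in particular for graphs with several source components.

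## References

[1] A. Liu, H. Liu, T. Li, S. Karimi-Bidhendi, Y. Yue, A. Anandkumar. Disentangling observed causal effects from latent confounders using method of moments. arXiv:2101.06614, 2021.

[2] G. Varando, N. R. Hansen. Graphical continuous Lyapunov models. UAI, 2020.

[3] L. Lorch, A. Krause, B. Schölkopf. Causal modeling with stationary diffusions. AISTATS, 2024.

[4] A. Zweig, Z. Lin, E. Azizi, D. A. Knowles. Towards identifiability of interventional stochastic differential equations. arXiv:2505.15987, 2025.

[5] S. Salehkaleybar. One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state. ICML, 2026. arXiv:2609.19955.

[6] A. Hyttinen, F. Eberhardt, P. O. Hoyer. Learning linear cyclic causal models with latent variables. JMLR 13, 2012.

[7] P. Dettling, R. Homs, C. Améndola, M. Drton, N. R. Hansen. Identifiability in continuous Lyapunov models. SIAM J. Matrix Anal. Appl. 44, 2023.

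[8] C. O. Recke, N. R. Hansen. Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142, 2026.

[9] A. L. Garcez Vicente, S. Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310, 2026.

[10] M. Rohbeck, B. Clarke, K. Mikulik, A. Pettet, O. Stegle, K. Ueltzhöffer. Bicycle: intervention-based causal discovery with cycles. CLeaR, 2024.

[11] D. Rothenhäusler, C. Heinze, J. Peters, N. Meinshausen. backShift: learning causal cyclic graphs from unknown shift interventions. NeurIPS, 2015.

[12] C. Squires, A. Seigal, S. Bhate, C. Uhler. Linear causal disentanglement via interventions. ICML, 2023.

[13] P. Leyes Carreno, C. Meroni, A. Seigal. Linear causal disentanglement via higher-order cumulants. arXiv:2407.04605, 2024.

[14] R. C. Thompson. Pencils of complex and real symmetric and skew matrices. Linear Algebra Appl. 147, 1991.

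[15] L. Lovász. On determinants, matchings, and random algorithms. Fundamentals of Computation Theory, 1979.

[16] T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. Systems & Control Letters 40, 2000.

## A Proof of Theorem 5.1

Section 3 applies to any model that produces the observed laws, so its drift solves (4). If that drift is $\rho\Lambda$, stability gives $\rho>0$, and (1) shows that its other parameters are $\rho b$ and $\rho\Omega$.

Conversely, let $M\notin\mathbb R\Lambda$ solve (4), with $(Mq_i)_{-i}=-\omega_i(q_i)_{-i}$. Put
$$\Lambda'=\Lambda+tM,\qquad b'=\Lambda'\mu,\qquad\Omega'=\operatorname{sym}\Lambda'\Sigma,\qquad\theta_i'=\theta_i+t\omega_i,$$
and keep $\xi_i$ and $\sigma_i$. For small $t\neq0$ this model is admissible, its rates are positive, and it has the same observational law.

We check that $(\mu^{(i)},\Sigma^{(i)})$ solves its intervened moment equations. The first condition in (4) gives the mean equations outside $i$. The second gives the $(-i,-i)$ block of the Lyapunov equation, and the third gives its $(-i,i)$ block. The remaining equations say that $X_i$ has mean $\xi_i$ and variance $\sigma_i^2$. The solutions are unique and the laws are Gaussian, so all the laws agree. ∎

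## B Proof of Theorem 5.2

We repeatedly use the following principle. If a matrix depends rationally on parameters and has rank at least $r$ at one point where it is defined, then it has rank at least $r$ generically.

### B.1 The skew-symmetric matrix of one intervention

Fix a target $i$, and put
$$A=\Lambda_{-i,-i},\qquad c=\Lambda_{-i,i},\qquad h(s)=(A+sI)^{-1}c,\qquad y=(\Delta_i)_{-i,i}.$$
With $\Delta'=(\Delta_i)_{-i,-i}$ we have $K_i=A\Delta'+cy^T$. Its skew-symmetry says that $A\Delta'+\Delta'A^T=-cy^T-yc^T$. Hence $K_i$ is the unique solution $K(y)$ of
$$AK+KA^T=c\wedge Ay. \tag{5}$$
We regard $K(y)$ as a linear function of a free vector $y\in\mathbb C^{V\setminus\{i\}}$. Substitution in (5) shows that
$$Au=\lambda u\quad\Longrightarrow\quad K(u)=\lambda\,h(\lambda)\wedge u. \tag{6}$$

**Lemma B.1.** If $B_1,\dots,B_p$ are skew-symmetric of rank at most two, then $\operatorname{Pf}(\sum_a x_aB_a)$ is zero or squarefree.

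*Proof.* The determinant has degree at most two in each $x_a$, so the Pfaffian has degree at most one in each. A repeated nonconstant factor would give degree at least two in some variable. ∎

By (6), the lemma applies to the principal Pfaffians of $K(y)$ whenever $A$ is diagonalizable. Call $v\ne i$ *reachable* if $G$ has a directed path from $i$ to $v$. For unreachable $v$ we have $h(s)_v=0$.

**Lemma B.2.** For generic $\Lambda$, the following hold.

- (a) The functions $h(s)_v$, for reachable $v$, are linearly independent over $\mathbb C$.
- (b) If $Q\subseteq V\setminus\{i\}$ has even size and at most one unreachable vertex, then $\operatorname{Pf}K(y)_Q$ is a nonzero polynomial in $y$.
- (c) If $Q$ has odd size and consists of reachable vertices, then the polynomials $\operatorname{Pf}K(y)_{Q\setminus v}$, $v\in Q$, have no nonconstant common factor over $\mathbb C$.

*Proof.* Each property is Zariski open in $\Lambda$. For (a), it is a rank condition on $[c,Ac,\dots,A^{n-2}c]$. For (c), the tuples of forms of a fixed degree that have a common factor make up a finite union of images of projective multiplication maps, and this set is closed. So one example suffices.

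Choose a directed tree from $i$ that spans the reachable vertices. Give its edges the entry $-1$ in $\Lambda$, and all other edges the entry $0$. Take the diagonal entries $\lambda_v$ positive and algebraically independent over $\mathbb Q$. Order $V\setminus\{i\}$ with parents before children and unreachable vertices last, so that $A$ is lower triangular.

For reachable $v$, we have $h(s)_v=-\prod_a(s+\lambda_a)^{-1}$, where $a$ runs over the tree path to $v$, excluding $i$. This function has a pole at $-\lambda_v$ that no earlier coordinate has. This proves (a).

Let $\mathbb F_\ell\subset\mathbb C$ be the algebraic closure of $\mathbb Q(\lambda_a:a<\ell)$. By triangularity, each leading block of (5) is an equation of the same form. The block of $K(y)$ before $\ell$ therefore has entries in $\mathbb F_\ell[y_a:a<\ell]$. In the block ending at $\ell$, the vector $e_\ell$ is an eigenvector. So by (6), for $v<\ell$, the coefficient of $y_\ell$ in $K(y)_{v\ell}$ is
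$$\zeta_v=\lambda_\ell\,h(\lambda_\ell)_v .$$
Since $\lambda_\ell$ is transcendental over $\mathbb F_\ell$, part (a) shows that the numbers $\zeta_v$, for reachable $v<\ell$, are linearly independent over $\mathbb F_\ell$.

For (b), we use induction on $|Q|$, starting from the empty set. Let $\ell$ be the last vertex of $Q$, and put $Q'=Q\setminus\ell$. Every vertex of $Q'$ is reachable. The coefficient of $y_\ell$ in $\operatorname{Pf}K_Q$ is
$$\sum_{v\in Q'}\pm\zeta_v\operatorname{Pf}K_{Q'\setminus v}.$$
These smaller Pfaffians are nonzero and have coefficients in $\mathbb F_\ell$, so the sum is nonzero.

For (c), the case $|Q|=1$ is trivial. Otherwise define $\ell$ and $Q'$ as above, and suppose $\pi$ is an irreducible common factor. It divides $\operatorname{Pf}K_{Q'}\neq0$, so after scaling it lies in $\mathbb F_\ell[y_a:a<\ell]$. For each $v\in Q'$, it then divides the coefficient of $y_\ell$ in $\operatorname{Pf}K_{Q\setminus v}$, which is
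$$\sum_{u\in Q'\setminus v}\pm\zeta_u\operatorname{Pf}K_{Q'\setminus\{u,v\}} .$$
Expand the coefficients of the quotient in an $\mathbb F_\ell$-basis of $\mathbb C$ containing the $\zeta_u$. This shows that $\pi$ divides every $\operatorname{Pf}K_{Q'\setminus\{u,v\}}$. Each partial derivative of $\operatorname{Pf}K_{Q'}$ is a linear combination of these polynomials. Thus $\pi$ divides $\operatorname{Pf}K_{Q'}$ and all its first derivatives, so $\pi^2$ divides it. This contradicts Lemma B.1. ∎

### B.2 Pencils

We use the following classical theorem [14]. Every pair of complex skew-symmetric matrices is simultaneously congruent to a direct sum of a regular pair and singular blocks. A pair is regular if some linear combination is invertible. A singular block has size $2r+1$ and, in a standard basis $f_1,\dots,f_r,g_0,\dots,g_r$, has the form
$$J_1=\sum_{a=1}^r f_a\wedge g_{a-1},\qquad J_2=\sum_{a=1}^r f_a\wedge g_a. \tag{7}$$

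**Lemma B.3.** Let $J_1,J_2$ be skew-symmetric of size $m$. Call $Z$ *compatible* if $ZJ_1$ and $ZJ_2$ are skew-symmetric, that is, $ZJ_t=J_tZ^T$ for $t=1,2$.

- (a) If $m=2r+1$ and every nontrivial complex combination of $J_1,J_2$ has rank $2r$, then every compatible $Z$ is scalar.
- (b) If $m=2r$, $J_2$ is invertible and $\operatorname{Pf}(J_1+\beta J_2)$ has $r$ distinct roots, then $\mathbb C^m$ is a direct sum of $r$ planes, determined by the pair, on each of which every compatible $Z$ is scalar.

*Proof.* A congruence of the pair acts on compatible matrices by similarity.

(a) A nonempty regular pair has a singular nontrivial combination, and each singular block contributes to the corank. So the pair consists of a single block (7).

The kernel of $\alpha J_1+J_2$ is spanned by $\sum_b(-\alpha)^bg_b$. By compatibility, this vector is an eigenvector of $Z^T$ for every $\alpha$. Infinitely many of these vectors share an eigenvalue, and any $r+1$ of them span all the $g_b$. After subtracting a scalar from $Z$, we may assume that $Z^Tg_b=0$ for all $b$.

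Then $Zf_a=ZJ_2g_a=J_2Z^Tg_a=0$, and $Zg_b=\sum_aB_{a,b}f_a$ for some array $B$. Compatibility says that $(B_{a,b})_{a,b=1}^r$ and $(B_{a,b-1})_{a,b=1}^r$ are both skew-symmetric. For $a\ge2$ and $b\ge1$ it follows that
$$B_{a,b-1}=-B_{b,a-1}=B_{a-1,b}.$$
So $B$ is constant along antidiagonals. Each antidiagonal contains an entry $B_{a,a}$ or $B_{a,a-1}$, and these vanish. Hence $Z=0$.

(b) Put $U=J_1J_2^{-1}$. It has $r$ distinct eigenvalues, each of algebraic multiplicity two. Each eigenspace is a plane, because a skew-symmetric matrix of even size has even corank. Compatibility gives $ZU=UZ$, and also $UJ_2=J_2U^T$. In a basis adapted to the eigenplanes, both $Z$ and $J_2$ are therefore block diagonal. The $2\times2$ skew-symmetric matrices form a line and each block of $J_2$ is invertible, so each block of $Z$ is scalar. ∎

### B.3 Coupling two interventions

Call the two distinguished targets $1$ and $2$. Write $K_i(\cdot)$, $h_i$ and $y^{(i)}$ for the objects of Section B.1. Equation (3) gives
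$$(q_i)_{-i}=-\sigma_i^2h_i(\theta_i),\qquad y^{(i)}=\Sigma_{-i,i}+\sigma_i^2h_i(\theta_i). \tag{8}$$

Generically $\mu_j\ne\xi_j$ for all $j\in S$, so $\Lambda\delta_j$ is a nonzero multiple of $e_j$. If $\mathcal L(M)=0$, then $Z=M\Lambda^{-1}$ satisfies
$$Ze_j\in\mathbb Re_j\quad(j\in S),\qquad Z_{-i,-i}K_i(y^{(i)})\text{ is skew-symmetric}\quad(i=1,2). \tag{9}$$
When $|R|$ is even we are in case (b) of the theorem, and $Z$ also satisfies
$$\big(Z_{-i,-i}h_i(\theta_i)\big)\wedge h_i(\theta_i)=0\quad(i=1,2). \tag{10}$$
By Theorem 5.1, it suffices to show that generically only scalar matrices solve these equations.

Their coefficients are rational in $(\Lambda,\Omega,\theta)$, and for stable $\Lambda$ the map $\Omega\mapsto\Sigma$ is a linear bijection of symmetric matrices. So we need just one example, in which $\Sigma$ may be any symmetric matrix. Fix an admissible $\Lambda$ that satisfies Lemma B.2 for $i=1,2$ and for which $\Lambda_{-1,-1}$ and $\Lambda_{-2,-2}$ have simple eigenvalues.

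We may choose $y^{(1)}$ and $y^{(2)}$ as independent generic real vectors, and choose the rates afterwards. Indeed, (9) and (10) are unchanged when $y^{(1)}$ and $y^{(2)}$ are multiplied by separate nonzero constants. The only constraint in (8) is $\Sigma_{12}=\Sigma_{21}$. Suitable constants satisfy it whenever $y^{(1)}_2y^{(2)}_1\neq0$.

**Step 1: $Z_R$ is scalar.** Put $J_i=K_i(y^{(i)})_R$. The block $Z_{R,S}$ vanishes by (9), so $Z_R$ is compatible with $J_1,J_2$.

*Suppose $|R|=2r+1$.* We may assume $r\ge1$. The principal Pfaffians of size $2r$ of $J_1+J_2$ are homogeneous polynomials in $(y^{(1)},y^{(2)})$. They have no nonconstant common factor. Such a factor would be homogeneous, and setting $y^{(2)}=0$ would make it zero or leave it nonconstant, contradicting Lemma B.2(b) or (c), respectively.

Their common complex zero set $\mathcal D$ therefore has codimension at least two. The pairs for which $(y^{(1)},\beta y^{(2)})\in\mathcal D$ for some $\beta\ne0$ lie in a variety of dimension at most $\dim\mathcal D+1$, which is proper. So for a generic pair, $J_1+\beta J_2$ has rank $2r$ for all $\beta\neq0$. By Lemma B.2(b), so do $J_1$ and $J_2$. Lemma B.3(a) now shows that $Z_R$ is scalar.

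*Suppose $|R|=2r$.* The polynomial $f(y^{(1)},y^{(2)})=\operatorname{Pf}(J_1+J_2)$ is nonzero by Lemma B.2(b). It is squarefree by (6) and Lemma B.1. The substitution $y^{(2)}\mapsto\beta y^{(2)}$ is an automorphism of $\mathbb C[y^{(1)},y^{(2)},\beta,\beta^{-1}]$, so $\operatorname{Pf}(J_1+\beta J_2)$ is squarefree in that ring. Its constant and leading coefficients in $\beta$ are $\operatorname{Pf}J_1\neq0$ and $\operatorname{Pf}J_2\neq0$. By Gauss's lemma, its discriminant in $\beta$ is a nonzero polynomial. Thus Lemma B.3(b) applies to a generic pair.

By Lemma B.2(a), for all but finitely many $\theta_1$ the vector $h_1(\theta_1)_R$ has a nonzero component in each of the $r$ planes. By (10), it is an eigenvector of $Z_R$. The $r$ scalars therefore coincide.

**Step 2: the rows of the targets.** Subtract the scalar found in Step 1, so that the rows of $Z$ indexed by $R$ vanish. Fix $j\in S$ and choose $i\in\{1,2\}$ with $i\ne j$. By (9), row $j$ of $Z$ is supported on $Q=R\cup\{j\}$. Call its restriction $\psi^T$. The entries $(j,v)$, $v\in Q$, of the skew-symmetry condition give
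$$\psi^TK_i(y^{(i)})_Q=0.$$
At most one vertex of $Q$ is unreachable from $i$. If $|R|$ is odd, this matrix is invertible by Lemma B.2(b), so $\psi=0$.

If $|R|$ is even, the block on $R$ is invertible, so the kernel is spanned by one vector $\kappa$. Lemma B.2(b), applied to $\{v,j\}$ with $v\in R$, shows that column $j$ is nonzero. Hence $\kappa_R\neq0$. By Lemma B.2(a), for all but finitely many $\theta_i$ we have
$$\kappa^Th_i(\theta_i)_Q\ne0\qquad\text{and}\qquad h_i(\theta_i)_R\ne0 .$$
Since the rows in $R$ vanish, the eigenvalue in (10) is zero. So $\psi^Th_i(\theta_i)_Q=0$, and again $\psi=0$.

Thus the original $Z$ was scalar. ∎

## C Proof of Theorem 5.3

Let the target be $1$, and write $\lambda_v=\Lambda_{vv}$. Let $\Lambda^\circ$ be the drift after the intervention, whose first row is $\lambda_1e_1^T$. Put
$$P=\Sigma^{(1)},\qquad\Delta=\Delta_1,\qquad g=(\Lambda^\circ)^{-1}e_1 .$$
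By (2), $\delta_1$ is a multiple of $g$. This multiple is generically nonzero. In case (a), this is because $\lambda_1(\xi_1-\mu_1)=\sum_{v\ne1}\Lambda_{1v}\mu_v$ and $1$ has a parent.

The post-intervention drift $M$ of any competitor satisfies
$$e_1^TM\in\mathbb Re_1^T,\qquad\operatorname{sym}MP\text{ is diagonal},\qquad(\operatorname{sym}M\Delta)_{-1,-1}=0,\qquad(Mg)_{-1}=0. \tag{11}$$
Call the triple $(P,\Delta,g)$ *good* if the solution space of (11) has dimension at most one. Goodness is an open rank condition and is unchanged by rescaling $\Delta$.

If the triple is good, then $M=\rho\Lambda^\circ$. The competitor's observational drift is then $\rho\Lambda+e_1r^T$ with $r_1=0$. Its noise covariance is diagonal, so $\Sigma r\in\mathbb Re_1$. Hence $r^T\Sigma r=0$ and $r=0$, and (1) determines the other parameters. It therefore suffices to find one good parameter value, and we may set edge weights to zero in doing so.

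### C.1 Adding a vertex

**Lemma C.1.** Let $\ell\ne1$. Suppose that deleting index $\ell$ from $(P,\Delta,g)$ gives a good triple, and that
$$y^TPe_1=0,\quad y^Tg=0,\quad\Delta y\in\mathbb Re_1\quad\Longrightarrow\quad y=0. \tag{12}$$
Then $(P+\tau e_\ell e_\ell^T,\Delta,g)$ is good for all large $\tau$.

*Proof.* Work among matrices with $e_1^TM\in\mathbb Re_1^T$. The parameter $\tau$ enters only the equations $(v,\ell)$ with $v\notin\{1,\ell\}$ of the second condition in (11), through the term $\tau M_{v\ell}$. Divide these equations by $\tau$ and let $\tau\to\infty$.

In the limiting system, $M_{v\ell}=0$ for all $v\ne\ell$, so $M_{-\ell,-\ell}$ solves the smaller system. If this block vanishes, then $M=e_\ell y^T$, and the remaining equations are the hypotheses of (12). So the limiting solution space has dimension at most one. Rank is lower semicontinuous, which gives the claim. ∎

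### C.2 Trees, and case (b)

Keep only a spanning tree directed away from $1$. Give its edges the entry $-1$, and take distinct positive $\lambda_v$. As in Lemma B.2(a), the entries of $(\Lambda^\circ+sI)^{-1}e_1$ are linearly independent functions, so $e_1$ is a cyclic vector of $\Lambda^\circ$. Hence the solution of
$$\Lambda^\circ C+C\Lambda^{\circ T}=e_1e_1^T,\qquad\text{namely}\quad C=\int_0^\infty e^{-t\Lambda^\circ}e_1e_1^Te^{-t\Lambda^{\circ T}}dt, \tag{13}$$
is positive definite.

Both $Pe_1$ and $Ce_1$ are positive multiples of $(\Lambda^\circ+\lambda_1I)^{-1}e_1$. So (12) holds with $\Delta=C$, because its hypotheses give $Cy=0$. Increasing $d_\ell$ at a leaf $\ell$ adds a multiple of $e_\ell e_\ell^T$ to $P$. Starting from the single vertex $1$ and adding leaves by Lemma C.1, we find that $(P,C,g)$ is good for suitable noise variances.

In case (b), this tree model has $\Delta=(d_1-2\lambda_1\sigma_1^2)\,C$, and $P$ does not depend on $d_1$. This proves (b).

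### C.3 Cycles

For case (a), fix a parent of $1$ and a spanning tree directed away from $1$. Label the tree path to that parent $1,2,\dots,k$. Keep only the tree and the edge $k\to1$. We first treat $n=k$.

If $k=2$, the last condition in (11) determines row $2$ of $M$ up to scale. If that row vanishes, then $M_{11}P_{12}=0$. Since $P_{12}\ne0$ when the edge $1\to2$ has nonzero weight, the triple is good.

If $k\ge3$, give the edge $k-1\to k$ the entry $0$, and give the other edges the entry $-1$. Let $\Lambda'$ be the drift of the chain $1\to\dots\to k-1$, with a good triple $(P',C,g')$ from Section C.2. Put $s=\lambda_k$, $\tau=d_k/(2s)$ and $h=(\Lambda'+sI)^{-1}e_1$. The moment equations give
$$P=\begin{pmatrix}P'&0\\0&\tau\end{pmatrix},\qquad\Delta=\tau\begin{pmatrix}\Gamma&h\\h^T&0\end{pmatrix},\qquad g=\begin{pmatrix}g'\\0\end{pmatrix},$$
where $\Lambda'\Gamma+\Gamma\Lambda'^T=e_1h^T+he_1^T$. As $s\to\infty$ we have $s\Gamma/2\to C$, so $(P',\Gamma,g')$ is good for large $s$. The matrix $\Delta/\tau$ does not depend on $\tau$. By Lemma C.1, it remains to check (12) for large $s$.

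For $y=(y',\nu)$, the hypotheses of (12) imply
$$\Gamma y'\in\operatorname{span}(e_1,h),\qquad h^Ty'=0,\qquad e_1^TCy'=0 .$$
As $s\to\infty$, the line $\mathbb Rh$ tends to $\mathbb Re_1$, and $\operatorname{span}(e_1,h)$ tends to $\operatorname{span}(e_1,e_2)$. The limiting conditions are $Cy'\in\mathbb Re_2$ and $y'_1=0$. They force $y'=0$ provided that $(C^{-1})_{12}\ne0$.

To compute this entry, let $t=\operatorname{tr}\Lambda'$. Multiplying (13) by $C^{-1}$ and taking traces gives $(C^{-1})_{11}=2t$. Multiplying it by $C^{-1}$ on both sides gives $e_1^TC^{-1}\Lambda'e_1=2t^2$. Since $\Lambda'e_1=\lambda_1e_1-e_2$, we obtain
$$(C^{-1})_{12}=2t(\lambda_1-t)\ne0 .$$
So $y'=0$ for large $s$. Then $\nu h\in\mathbb Re_1$ gives $\nu=0$, and the cycle has a good parameter value.

### C.4 The remaining vertices

We use induction on $n-k$. If $n>k$, there is a leaf $\ell$ off the path. Increasing $d_\ell$ adds the same multiple of $e_\ell e_\ell^T$ to $\Sigma$ and $P$, and so leaves $\Delta$ unchanged. The model without $\ell$ is generically good by induction. By Lemma C.1, it suffices to show that (12) holds generically, and for this one example is enough.

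Give the tree edges the entry $-1$ and the edge $k\to1$ the entry $-\varepsilon$, and take generic positive $\lambda_v$ and $d_v$. As $\varepsilon\to0$, the matrix $\Delta/\varepsilon$ tends to the solution $\Delta_0$ of
$$\Lambda^\circ\Delta_0+\Delta_0\Lambda^{\circ T}=e_1w^T+we_1^T,\qquad w=Pe_k .$$
Condition (12) is open, so we check it for $\Delta_0$.

Choose eigenvectors $\Lambda^\circ u_a=\lambda_au_a$ with $e_1=\sum_a u_a$, and write $w=\sum_a w_au_a$. The dual left eigenvector $\nu_a$ is supported on the tree path from $1$ to $a$. Its entry at $1$ equals $1$, and the entry is multiplied by $\lambda_j-\lambda_a$ on leaving vertex $j$ along that path. The Lyapunov equation for $P$ gives $\nu_a^TP=\nu_a^T\operatorname{diag}(d)(\lambda_aI+\Lambda^{\circ T})^{-1}$. Therefore
$$w_a=\varphi_a(\lambda_a),\qquad\varphi_a(x)=\sum_{t=1}^{k(a)}d_t\,\frac{\prod_{j<t}(\lambda_j-x)}{\prod_{j=t}^k(\lambda_j+x)}, \tag{14}$$
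where $k(a)$ is the last of the vertices $1,\dots,k$ on the tree path to $a$.

**Lemma C.2.** Let $J=V$ or $J=V\setminus\{1\}$. Generically, an even polynomial $\beta$ and an odd polynomial $\alpha$, both of degree less than $|J|$, satisfy $\beta(\lambda_a)+w_a\alpha(\lambda_a)=0$ for all $a\in J$ only if $\alpha=\beta=0$.

*Proof.* We must show that the square matrix with rows $(1,\ \lambda_aw_a,\ \lambda_a^2,\ \lambda_a^3w_a,\dots)$, $a\in J$, is generically invertible. List the path vertices first.

By (14), the map $(d_1,\dots,d_k)\mapsto(w_1,\dots,w_k)$ is triangular with nonzero diagonal. So these $w_a$ can be treated as free variables. Consider the leading minor on the path vertices in $J$, and let $m$ be its size. By Laplace expansion, the coefficient of a product of $\lfloor m/2\rfloor$ distinct $w_a$ is, up to sign, the product of the corresponding $\lambda_a$ and two Vandermonde determinants in the $\lambda_a^2$. So this minor is nonzero.

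Now add the other vertices one at a time. For a new vertex $a$, the earlier rows do not depend on $\lambda_a$. Expansion along the new row gives $\beta(\lambda_a)+\alpha(\lambda_a)\varphi_a(\lambda_a)$, with $\beta$ even and $\alpha$ odd. These are not both zero, because one coefficient is the previous minor. If the expression vanished identically in $\lambda_a$, then $\varphi_a=-\beta/\alpha$ would be odd. But $\varphi_a$ has a pole at $-\lambda_1$, coming only from the term $t=1$, and it has none at $\lambda_1$. ∎

Let $y$ satisfy the hypotheses of (12), with $\Delta_0y=\gamma e_1$, and put $z_a=y^Tu_a$. Since
$$\Delta_0=\sum_{a,b}\frac{w_a+w_b}{\lambda_a+\lambda_b}\,u_au_b^T,$$
those hypotheses read
$$\sum_b\frac{z_b}{\lambda_b+\lambda_1}=0,\qquad\sum_b\frac{z_b}{\lambda_b}=0,\qquad\sum_b\frac{(w_a+w_b)z_b}{\lambda_a+\lambda_b}=\gamma\quad(a\in V).$$
With $\chi(x)=\prod_b(x+\lambda_b)$, define the polynomials
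$$\alpha(x)=\chi(x)\sum_b\frac{z_b}{x+\lambda_b},\qquad\beta(x)=\chi(x)\Big(\sum_b\frac{w_bz_b}{x+\lambda_b}-\gamma\Big).$$
Their degrees are at most $n-1$ and $n$. They satisfy $\alpha(0)=\alpha(\lambda_1)=0$ and, for every $a$,
$$\beta(\lambda_a)+w_a\alpha(\lambda_a)=0,\qquad\beta(-\lambda_a)-w_a\alpha(-\lambda_a)=0 .$$

Subtracting the last two equations gives $\beta_{\rm odd}(\lambda_a)+w_a\alpha_{\rm even}(\lambda_a)=0$. Apply Lemma C.2 with $J=V$ to $\beta_{\rm odd}/x$ and $\alpha_{\rm even}/x$. Both vanish, so $\alpha$ is odd and $\beta$ is even.

Now $\alpha(\lambda_1)=0$ implies $\beta(\lambda_1)=0$, so both polynomials are divisible by $x^2-\lambda_1^2$. The quotients have degree at most $n-2$, and Lemma C.2 with $J=V\setminus\{1\}$ shows that they vanish. Thus $\alpha=0$, every $z_b$ is zero, and $y=0$. This proves (12) and completes case (a). ∎

## D Proof of Theorem 5.4

For unit vectors $x$ we have $\frac12\le x^T\Lambda x\le\frac32$. Testing the Lyapunov equations on eigenvectors shows that $\Sigma$ and $Y_i:=\Sigma^{(i)}_{-i,-i}$ have their spectra in $[\frac13,2]$. Row and column $i$ of $\Sigma^{(i)}$ vanish, so $\|\Delta_i\|\le2$.

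By (2), the matrix $E_i=\operatorname{sym}\Lambda\Delta_i$ has rank at most two. Put $B=I-\Lambda$ and $\mathcal B(Y)=(BY+YB^T)/2$, so that $\mathcal B$ has norm at most $\frac12$. Iterating $\Delta_i=E_i/2+\mathcal B(\Delta_i)$ gives
$$\Delta_i=\tfrac12\sum_{t<T}\mathcal B^t(E_i)+\mathcal B^{\circ T}(\Delta_i),$$
where $\mathcal B^{\circ T}$ is the $T$-fold iterate.

Since $k(2T+1)<n$, some unit vector $\psi$ is orthogonal to $\delta_i$ and to the range of $B^tE_i$, for all $i\in S$ and $0\le t<T$. It annihilates the sum from the left, so $\|\Delta_i\psi\|\le2^{1-T}$. Define
$$\Lambda'=\Lambda+\tfrac18\psi\psi^T,\qquad b'=\Lambda'\mu,\qquad\Omega'=\operatorname{sym}\Lambda'\Sigma\succeq\tfrac12I .$$
This model is admissible. It has the same observational law and the same interventional means.

Testing $\Lambda'-\rho\Lambda$ on a unit vector orthogonal to $\psi$, and on $\psi$ itself, gives
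$$\|\Lambda'-\rho\Lambda\|\ge\max\big\{\tfrac12|1-\rho|,\ \tfrac18-\tfrac32|1-\rho|\big\}\ge\tfrac1{32}.$$

Let $Y_i+D_i$ be the new covariance of $X_{-i}$ under the clamp on $i$, and put $A'=\Lambda'_{-i,-i}$. Then
$$A'D_i+D_iA'^T=\tfrac18(\operatorname{sym}\psi\psi^T\Delta_i)_{-i,-i}.$$
The right side has Frobenius norm at most $2^{-T-1}$. Taking the inner product with $D_i$ and using $\operatorname{sym}A'\succeq I$ gives $\|D_i\|_F\le2^{-T-1}$.

The eigenvalues $x_a$ of $Y_i^{-1/2}D_iY_i^{-1/2}$ therefore satisfy $\sum_a x_a^2\le\frac94\,4^{-T}\le\frac14$. The Kullback–Leibler divergence for one sample is
$$\tfrac12\sum_a\big(x_a-\log(1+x_a)\big)\le\tfrac12\sum_ax_a^2\le\tfrac98\,4^{-T}.$$
By Pinsker's inequality, the total variation distance for $N$ samples is at most $\frac34\sqrt N\,2^{-T}$. The test requires this distance to be at least $\frac13$, so $N\ge\frac{16}{81}4^T\ge4^T/6$. ∎

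## E Proof of Theorem 5.5

(a) If $S=\{i\}$, every matrix $M=e_iu^T$ solves (4). For $u\ne0$ it has rank one, so it is not a multiple of $\Lambda$. Apply Theorem 5.1.

(b) Let the clamps be on $1$ and $2$. The skew-symmetric matrix $K_1$ has odd size $n-1$, so it has a nonzero null vector $\kappa$. Extend $\kappa$ by $\kappa_1=0$, and put $M=e_2\kappa^T\Lambda$.

Only row $2$ of $M$ is nonzero, so the conditions in (4) for target $2$ hold. For target $1$, we have $M\delta_1=0$ because $\Lambda\delta_1\in\mathbb Re_1$. Also $(M\Delta_1)_{-1,-1}=0$ because $\kappa_{-1}^TK_1=0$, and $q_1=0$. Thus $M$ is a rank-one solution of (4), and Theorem 5.1 applies.

(c) Put $\Lambda'=\Lambda+te_1e_1^T\Sigma^{-1}$, $b'=\Lambda'\mu$ and $\Omega'=\Omega+2te_1e_1^T$. For small $t\ne0$, this is an admissible unconfounded model with the same observational law, and $\Lambda'\notin\mathbb R\Lambda$. ∎
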